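\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\par\noindent\textit{\textbf{Proof:}} }{\hfill$\blacksquare$\par\medskip}

\title{On the limits of improved estimation of the largest location parameter under bounded symmetric errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of the largest of $k\ge2$ location parameters under a convex bowl-shaped loss. There is one observation from each of $k$ independent populations, and the common error density is known. The natural estimator is the largest observation minus a constant. For uniform errors and every such loss, we prove that this estimator exhibits a Stein phenomenon in two stages. For $k=2$ it is admissible. For $k=3$ it is inadmissible, although no location equivariant estimator dominates it. For $k\ge4$ an equivariant estimator dominates it. The dominating estimators are explicit. For fixed $k\ge3$, their guaranteed gain over the cube $[-r,r]^k$ is of order $r^{-2}$, and a lower bound on the risk shows that no estimator achieves a better order. We also treat even losses and non-uniform symmetric unimodal densities that are positive and continuous on a bounded open interval and zero elsewhere. There an equivariant improvement exists for every $k\ge2$, so the uniform density is the only exception in this class. The results are illustrated for the squared error, linex and absolute error losses.
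\end{abstract}

\section{Introduction}

Estimation of the largest of several parameters, when it is not known which population carries it, goes back to \citet{BCa,BCb}. For two location parameters and the squared error loss, they examined the minimaxity and admissibility of the larger of the two Pitman estimators, and found that it is in general not admissible. Several populations were considered by \citet{Dud}, and two uniform scale parameters by \citet{EP}.

\citet{GPM} treated two location families with monotone likelihood ratio under a general convex loss. They improved the natural estimator $X_{(2)}-c_0$ by the \citet{St64}-type estimator $X_{(2)}-\min\{c_0,c(0,U)\}$. Here $U=X_{(2)}-X_{(1)}$, and $c(0,u)$ minimizes the conditional risk given $U=u$ when the parameters are equal. Their Corollary 2.2 has the proviso that $c(0,U)<c_0$ with positive probability. For a symmetric density and an even loss, $c(0,u)=c_0+u/2$ wherever it is defined, and the truncation changes nothing. Their other risk improvements, obtained by the methods of \citet{BZ} and \citet{Kub}, are over a different estimator. One may therefore ask whether the proviso reflects a limit of the method or a limit of the problem, and whether anything is lost by looking only at equivariant estimators.

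In this paper we answer both questions for a class of bounded symmetric errors and any number $k$ of populations. The uniform density, which has monotone likelihood ratio, is the critical case. For two uniform populations no improvement exists. For three an improvement exists, but it cannot be equivariant. For four or more it can be equivariant.

This dependence on dimension is familiar for a vector estimand \citep{St56,JS,Br71}. For a real-valued estimand, the closest results that we know are those of \citet{Por} and \citet{Bea,Beb}. They concern one specified coordinate of a location vector and, under conditions on the joint error distribution, place the change between three and four unknown parameters. In our problem the errors are independent and identically distributed, the change occurs between two and three parameters, and the relevant prior is singular. To our knowledge the thresholds found here are new. The case $k=2$ with squared error loss lies within the framework of \citet{BCa}, and we make no claim of priority for that case.

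Throughout, $\Re$ is the real line, $\mathbb N=\{0,1,\dots\}$, $t^{\pm}=\max\{\pm t,0\}$, and $I$ denotes an indicator. The ordered coordinates of $x\in\Re^k$ are $x_{(1)}\le\dots\le x_{(k)}$. We write $e_j$ for the $j$th unit vector and $\one$ for a vector of ones. Integer parts of vectors are taken coordinatewise.

Let $X_i=\theta_i+Z_i$, $i=1,\dots,k$, where $\bt=(\theta_1,\dots,\theta_k)\in\Re^k$ is unknown. The $Z_i$ are independent with a known density $f$, positive on $(0,1)$ and zero elsewhere. Any other bounded interval reduces to this one by a change of units. We estimate $\theta_{(k)}$, and the risk of an estimator $\delta$ is
\[
R(\bt,\delta)=E_{\bt}\big[W(\delta(\bX)-\theta_{(k)})\big].
\]
The function $W:\Re\to[0,\infty)$ is always assumed to satisfy:
\begin{itemize}
\item[\textbf{(C1):}] $W(0)=0$, and $W(t)>0$ for $t\ne0$;
\item[\textbf{(C2):}] $W$ is convex. Its right derivative is denoted by $W'$.
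\end{itemize}
By Jensen's inequality it suffices to consider non-randomized estimators. An estimator is \emph{location equivariant} if $\delta(x+c\one)=\delta(x)+c$ for all $x$ and $c$. It is \emph{$\mathcal G$-equivariant} if it is also a symmetric function of $x$. For $k=2$ the latter is the class used by \citet{GPM}.

Let $c_0\in(0,1)$ be the unique minimizer of $\int W(z-c)f(z)\,dz$. The natural, or usual, estimator is
\[
\delta_{c_0}(\bX)=X_{(k)}-c_0,
\]
and the gain of a competitor $\delta$ is $\Delta(\bt,\delta)=R(\bt,\delta_{c_0})-R(\bt,\delta)$. We shall use
\[
V(s)=W(s-c_0),\qquad w(s)=W'(s-c_0),\qquad L=\sup_{|t|\le2}|W'(t)|,\qquad \eta_j=\theta_{(k)}-\theta_j .
\]
Thus $w$ is nondecreasing, negative to the left of $c_0$, positive to its right, and bounded in absolute value by $L$ on $[-1,2]$. Also $S=X_{(k)}-\theta_{(k)}$ lies in $[0,1]$.

Section \ref{s2} constructs the dominating estimators, first for uniform errors and then for the other symmetric errors. Section \ref{s3} proves the lower bound and deduces the admissibility results. The resulting classification is Theorem \ref{class}. Special losses are taken up in Section \ref{s4} and two examples in Section \ref{s5}. Section \ref{s6} concludes.

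\section{Inadmissibility of the usual estimator}\label{s2}

\subsection{A class of improved estimators for uniform errors}

Let $f=I_{(0,1)}$ and $k\ge3$. Then $c_0$ is determined by $V(0)=V(1)$. The function $Q(s)=V(0)-V(s)$ vanishes at $0$ and $1$, has derivative $-w$ almost everywhere, and satisfies $0<Q(s)\le L\min\{s,1-s\}$ on $(0,1)$. Put
\begin{equation}\label{const}
d=k-1,\quad N=(k+1)^2,\quad \nu=\frac1{24d},\quad q=\int_{c_0/2}^{c_0}Q(s)\,ds,\quad \gamma=\frac{q\nu}{8dkNL}.
\end{equation}
Since $q/L\le\frac12\min\{c_0,1-c_0\}$, we have
\begin{equation}\label{gam}
\gamma\le\tfrac12\min\{c_0,1-c_0\}\qquad\text{and}\qquad N\gamma\le\tfrac1{64}.
\end{equation}
The construction has a parameter $\lambda$, and we treat two cases together:
\begin{equation}\label{cases}
\lambda=\nu\ \text{ and }\ k\ge3,\qquad\text{or}\qquad\lambda=0\ \text{ and }\ k\ge4 .
\end{equation}

We shall add a small correction to $\delta_{c_0}$. To first order, the change in risk is built from integrals of $w$ against the average of the correction over a unit cube that slides along the diagonal. As $w$ increases and has integral zero over $(0,1)$, we want these averages to decrease. We first define a function $M$ that decreases along diagonals, and then a correction whose averages are a slightly smoothed version of $M$.

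For $\tau\in\Re$ and $n\in\mathbb N^d$, let $\rho=\rho(\tau,n)=2+\sum_jn_j+\lambda|\tau|$, and define
\[
a(\tau,n)=\frac1\rho+\frac{2\lambda\tau^-}{\rho^2},\qquad
b_j(\tau,n)=\frac{2\nu}{\rho+1}\Big(\frac{n_j+1}{\rho}+\frac1{4d}\Big),\quad j=1,\dots,d .
\]
The vector $(b_j)$ is a lattice analogue of the field $x/\|x\|^2$ of \citet{JS}. Set $b_j(\tau,n)=0$ for $n\notin\mathbb N^d$, and let $\beta_j(\tau,n)=b_j(\tau,n)-b_j(\tau,n-e_j)$. For $y\in[0,\infty)^d$ and $n=\lfloor y\rfloor$, put
\begin{equation}\label{M}
M(\tau,y)=a(\tau,n)+\sum_{j=1}^d(n_j+1-y_j)\,\beta_j(\tau,n).
\end{equation}
For all other $y\in\Re^d$, put $M(\tau,y)=0$.

\begin{lemma}\label{lemM}
Suppose that \eqref{cases} holds, and let $\tau\in\Re$ and $y\in[0,\infty)^d$.
\begin{itemize}
\item[(i)] $0\le M(\tau,y)\le4/\rho(\tau,\lfloor y\rfloor)$.
\item[(ii)] The function $s\mapsto M(\tau+s,y+s\one)$, $s\ge0$, is right continuous and piecewise continuously differentiable, and it has no upward jumps.
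\item[(iii)] On each piece its derivative is at most
\[
-\frac{\nu}{4\rho^2}-\frac{\nu}{2d\rho}\,I\big(\min_jn_j=0\big),\qquad\text{where } n=\lfloor y+s\one\rfloor,\quad\rho=\rho(\tau+s,n).
\]
\end{itemize}
\end{lemma}

\begin{pf}
Computing separately for $n_j\ge1$ and $n_j=0$, we find
\begin{equation}\label{beta}
\beta_j=\frac{2\nu\,(1-\frac1{4d})}{\rho(\rho+1)}-\frac{4\nu n_j}{\rho(\rho^2-1)}+\frac{\nu}{2d\rho}\,I(n_j=0).
\end{equation}
As $0\le n_j\le\rho-2$, this gives $|\beta_j|\le2\nu/\rho$. Together with $1/\rho\le a\le3/\rho$, this proves (i).

Now hold $n_j$ fixed and regard \eqref{beta} as a function of $\rho\ge n_j+2$. The derivatives of its three terms lie in $[-4\nu/\rho^3,0]$, $[0,12\nu/\rho^3]$ and $[-\nu/\rho^2,0]$, respectively. For the second term we have used $(\rho-2)\rho^3\le(\rho^2-1)^2$. Hence
\begin{equation}\label{dbeta}
|\partial\beta_j/\partial\rho|\le6\nu/\rho^2 .
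\end{equation}

The regularity in (ii) is clear. A jump occurs when $n$ changes to $n+e_j$, so that $\rho$ changes to $\rho+1$. Then $a$ falls by at least $1/\{\rho(\rho+1)\}$. The $j$th summand in \eqref{M} changes from $0$ to $\beta_j(\tau,n+e_j)$, which is at most $2\nu/\{\rho(\rho+1)\}$. By \eqref{dbeta}, each other summand rises by at most $6\nu/\{\rho(\rho+1)\}$. Since $6d\nu<1$, the jump is downward. If several coordinates reach integers together, we apply this argument to one coordinate at a time. This proves (ii).

Between jumps, and away from $\tau=0$, the derivative at the current point $(\tau,y)$ is
\begin{equation}\label{slope}
\partial_\tau a-\sum_j\beta_j+\sum_j(n_j+1-y_j)\,\partial_\tau\beta_j .
\end{equation}
Here $\partial_\tau a=-\lambda/\rho^2+4\lambda^2\tau^-/\rho^3$. By \eqref{dbeta}, the last sum is at most $6d\nu\lambda/\rho^2=\lambda/(4\rho^2)$. Summing \eqref{beta} and using $\sum_jn_j=(\rho-1)-(1+\lambda|\tau|)$, we get
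\[
\sum_j\beta_j\ \ge\ \frac{2\nu(d-\frac94)}{\rho(\rho+1)}+\frac{4\nu\lambda|\tau|}{\rho^3}+\frac{\nu}{2d\rho}\,I\big(\min_jn_j=0\big).
\]
Since $\lambda\le\nu$, it follows that \eqref{slope} is at most
\[
-\frac{3\lambda}{4\rho^2}-\frac{2\nu(d-\frac94)}{\rho(\rho+1)}-\frac{\nu}{2d\rho}\,I\big(\min_jn_j=0\big).
\]
If $\lambda=\nu$ and $d\ge2$, the first two terms add up to at most $(-\frac34+\frac12)\nu/\rho^2$. If $\lambda=0$ and $d\ge3$, they add up to at most $-\nu/\rho^2$, because $\rho\ge2$. This proves (iii).
\end{pf}

Let $\chi=I_{[0,1)}$, $\kappa=\gamma^{-1}I_{[0,\gamma)}$ and $\psi=\kappa-\kappa*\chi$, where $*$ denotes convolution. For $\tau\in\Re$ and $u\in\Re^d$, the correction is
\begin{equation}\label{H}
H(\tau,u)=\sum_{n\in\mathbb N^d}\Big[a(\tau,n)\prod_{l=1}^d\kappa(u_l-n_l)+\sum_{j=1}^db_j(\tau,n)\,\psi(u_j-n_j)\prod_{l\ne j}\kappa(u_l-n_l)\Big].
\end{equation}
It is symmetric in $u$ and vanishes unless $u\in[0,\infty)^d$.

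\begin{lemma}\label{lemH}
For $u\in[0,\infty)^d$ we have $|H(\tau,u)|\le4\gamma^{-d}/\rho(\tau,\lfloor u\rfloor)$. Moreover, if $\xi$ is uniformly distributed on $[0,\gamma]^d$, then
\[
\int_{[0,1]^d}H(\tau,y-z)\,dz=E\big[M(\tau,y-\xi)\big],\qquad y\in\Re^d .
\]
\end{lemma}

\begin{pf}
We have $|\psi|\le1/\gamma$, and $\psi$ vanishes outside $[0,2)$. So $a$ contributes to \eqref{H} only at $n=\lfloor u\rfloor$, and $b_j$ only at $n=\lfloor u\rfloor$ and $n=\lfloor u\rfloor-e_j$. The bound follows from $a\le3/\rho$, $0\le b_j\le3\nu/(\rho+1)$ and $3+6d\nu\le4$.

The integral is the convolution of $H(\tau,\cdot)$ with $\chi$ in every coordinate. This turns $\kappa$ into $\kappa*\chi$, and $\psi$ into $\kappa*(\chi-\chi*\chi)$. The integral therefore equals $E[\widetilde M(\tau,y-\xi)]$, where $\widetilde M$ is \eqref{H} with $\chi$ in place of $\kappa$ and $\chi-\chi*\chi$ in place of $\psi$. Now $(\chi-\chi*\chi)(v)$ equals $1-v$ on $[0,1)$, equals $v-2$ on $[1,2)$, and is zero elsewhere. Hence, for $n=\lfloor y\rfloor$, the coefficients of $b_j(\tau,n)$ and $b_j(\tau,n-e_j)$ in $\widetilde M(\tau,y)$ are $n_j+1-y_j$ and its negative. Thus $\widetilde M=M$.
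\end{pf}

\begin{theorem}\label{main}
Let $f=I_{(0,1)}$, and suppose that (C1), (C2) and \eqref{cases} hold. For $0<\varepsilon\le\gamma^{2k}$, define
\[
\delta_{\lambda,\varepsilon}(\bX)=X_{(k)}-c_0+\varepsilon H(X_{(k)},U),\qquad U=(X_{(k)}-X_{(1)},\dots,X_{(k)}-X_{(k-1)}).
\]
Then, for every $\bt\in\Re^k$,
\begin{equation}\label{gain}
\Delta(\bt,\delta_{\lambda,\varepsilon})\ \ge\ \frac{\varepsilon q\nu}{8N\rho_{\bt}^2}>0,\qquad\text{where}\quad\rho_{\bt}=2+\sum_{j=1}^k\eta_j+\lambda|\theta_{(k)}| .
\end{equation}
For $\lambda=0$ the estimator is $\mathcal G$-equivariant.
\end{theorem}

\begin{pf}
If $\lambda=0$, then $H$ does not depend on $\tau$, which gives the last assertion. To prove \eqref{gain}, we may assume by symmetry that $\eta_k=0$. Write $t=\theta_{(k)}$, and let $\eta_{-i}$ be $\eta$ without its $i$th coordinate. We first bound
\[
D=E_{\bt}\big[w(S)H(X_{(k)},U)\big].
\]

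Given $X_i=t+s$, we have $X_i-X_j=s+\eta_j-Z_j$ for $j\ne i$. The function $H$ vanishes at these differences unless $X_i$ is the largest observation. So Lemma \ref{lemH} gives
\begin{equation}\label{D}
D=E\Big[\sum_{i:\,\eta_i<1}J_i\Big],\qquad J_i=\int_0^{1-\eta_i}w(s)\,m_i(s)\,ds,\qquad m_i(s)=M(t+s,\ s\one+\eta_{-i}-\xi).
\end{equation}
At every argument $(\tau,y)$ of $M$ in \eqref{D}, and almost surely at the argument of $H$, we have $|\tau-t|\le1$, $\eta_i<1$ and $|\lfloor y_j\rfloor-\eta_j|\le2$ for $j\ne i$. Whenever $y\in[0,\infty)^d$, the corresponding $\rho$ thus differs from $\rho_{\bt}$ by at most $2k$. Both numbers are at least $2$, so
\begin{equation}\label{comp}
\bar\rho/N\le\rho\le\bar\rho,\qquad\text{where }\bar\rho=(k+1)\rho_{\bt}.
\end{equation}

Fix $\xi$. The function $m_i$ vanishes on $[0,s_i)$, where $s_i=\max_{j\ne i}(\xi_j-\eta_j)^+\le\gamma$, and Lemma \ref{lemM} applies to it on $[s_i,1]$. If $s_i\ge1-\eta_i$, then $J_i=0$. Otherwise we integrate by parts, using $w=-Q'$. The upper boundary term and the jumps make nonpositive contributions, and so
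\begin{equation}\label{parts}
J_i\le Q(s_i)m_i(s_i)+\int_{s_i}^{1-\eta_i}Q(s)\,m_i'(s)\,ds .
\end{equation}
The integrand in \eqref{parts} is nonpositive. Let $\eta_*=\min_{j<k}\eta_j$.

\smallskip\noindent\emph{Case 1: $\eta_*\ge1-c_0$.} For $i<k$ we have $w\le0$ on $(0,1-\eta_i)$ and $m_i\ge0$, so $J_i\le0$. By \eqref{gam}, $s_k=0$, and hence $Q(s_k)=0$. Then \eqref{parts} and Lemma \ref{lemM}(iii) give $J_k\le-q\nu/(4\bar\rho^2)$.

\smallskip\noindent\emph{Case 2: $\eta_*<1-c_0$.} By Lemma \ref{lemM}(i) and \eqref{comp}, $Q(s_i)m_i(s_i)\le4L\gamma N/\bar\rho$ for each $i$. For $s\in(c_0/2,c_0)$ we have $s>s_k$, and the coordinate of $s\one+\eta_{-k}-\xi$ that corresponds to $\eta_*$ lies in $[0,1)$. On this interval the indicator in Lemma \ref{lemM}(iii) therefore equals one for $m_k$. By the choice of $\gamma$,
\[
\sum_iJ_i\le\frac{4kL\gamma N}{\bar\rho}-\frac{q\nu}{2d\bar\rho}-\frac{q\nu}{4\bar\rho^2}=-\frac{q\nu}{4\bar\rho^2}.
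\]

In both cases, then, $D\le-q\nu/(4\bar\rho^2)$. It remains to bound the second order term. By Lemma \ref{lemH}, \eqref{comp} and \eqref{gam},
\[
|\varepsilon H(X_{(k)},U)|\le\zeta:=4\varepsilon\gamma^{-d}N/\bar\rho\le1 .
\]
For $|y|\le\zeta$, convexity gives
\[
V(s+y)-V(s)\le y\,w(s+y)\le y\,w(s)+\zeta\,[w(s+\zeta)-w(s-\zeta)].
\]
The density of $S$ is at most $k$, and
\[
\int_0^1[w(s+\zeta)-w(s-\zeta)]\,ds=\int_{1-\zeta}^{1+\zeta}w(s)\,ds-\int_{-\zeta}^{\zeta}w(s)\,ds\le4L\zeta .
\]
Hence $\Delta(\bt,\delta_{\lambda,\varepsilon})\ge-\varepsilon D-4kL\zeta^2$. Finally, $\varepsilon\le\gamma^{2d+2}$, \eqref{const} and \eqref{gam} yield
\[
4kL\zeta^2\le\frac{64kLN^2\gamma^2\varepsilon}{\bar\rho^2}=\frac{8N\gamma}{d}\cdot\frac{\varepsilon q\nu}{\bar\rho^2}\le\frac{\varepsilon q\nu}{8\bar\rho^2}.
\]
Since $\bar\rho^2=N\rho_{\bt}^2$, \eqref{gain} follows.
\end{pf}

\subsection{Improved estimators for other symmetric errors}

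We now make the following assumption.
\begin{itemize}
\item[(A)] The density $f$ is positive and continuous on $(0,1)$, zero elsewhere, nondecreasing on $(0,\frac12]$, and satisfies $f(1-z)=f(z)$. The function $W$ is even.
\end{itemize}
Jumps of $f$ at $0$ and $1$ are allowed, so every symmetric log-concave density with support $[0,1]$ is included. Under (A) we have $c_0=\frac12$ and $w(1-s)=-w(s)$ almost everywhere. Define
\[
K(\eta)=\int w(s)\prod_{j=1}^kf(s+\eta_j)\,ds\quad(\eta\in\Re^k),\qquad A(u)=K(-ue_k)=-K(ue_k).
\]
The last equality follows from the substitution $s\mapsto1-s$. The function $K$ is continuous, by dominated convergence.

\begin{lemma}\label{lemK}
Suppose that (A), (C1) and (C2) hold, and let $k\ge2$.
\begin{itemize}
\item[(i)] $K(0)=0$, $K\le0$ on $[0,\infty)^k$, and $K<0$ on $[0,1)^k\setminus\{0\}$. In particular, $A>0$ on $(0,1)$.
\item[(ii)] $A(1-u)/f(u)\to0$ as $u\downarrow0$.
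\item[(iii)] If $f$ is not uniform, then $A(u)>A(1-u)$ for all small $u>0$.
\end{itemize}
\end{lemma}

\begin{pf}
Pairing $s=\frac12+v$ with $s=\frac12-v$, we have
\[
K(\eta)=\int_0^\infty W'(v)\Big[\prod_jf(\tfrac12+v+\eta_j)-\prod_jf(\tfrac12-v+\eta_j)\Big]dv .
\]
The bracket is zero for $\eta=0$. It is nonpositive for $\eta\in[0,\infty)^k$, because $|\eta_j+v|\ge|\eta_j-v|$. If $\eta\in[0,1)^k\setminus\{0\}$ and $v$ is slightly less than $\frac12$, the first product is zero and the second is positive. This proves (i).

For $0<u<\frac12$,
\[
A(1-u)=\int_0^u|w(s)|\,f(s)^{k-1}f(u-s)\,ds\le Lu\,f(u)^k,
\]
which proves (ii). The same formula shows that $A(1-u)=\mu u+o(u)$, where $\mu=|w(0)|f(0+)^k$.

For (iii), write
\[
A(u)=K(0)-K(ue_k)=\int_0^1w(s)f(s)^{k-1}[f(s)-f(s+u)]\,ds .
\]
The interval $(\frac12-u,\frac12)$ contributes $o(u)$, by continuity of $f$ at $\frac12$. Outside this interval the integrand is nonnegative. The interval $(1-u,1)$ contributes $\mu u+o(u)$. As $f$ is not uniform, there are $\frac12<s_1<s_2<1$ with $f(s_1)>f(s_2)$. The interval $(s_1,s_2)$ contributes at least
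\[
w(s_1)f(s_2)^{k-1}\{f(s_1)-f(s_2)\}\,u+o(u).
\]
So $\liminf_{u\downarrow0}A(u)/u>\mu$, and (iii) follows.
\end{pf}

The next estimator uses a small correction that changes sign. Corrections of this kind were used by \citet{SS} to improve the maximum likelihood estimator of a positive normal mean.

\begin{theorem}\label{other}
Suppose that (A), (C1) and (C2) hold and that $f$ is not uniform. Then, for every $k\ge2$, $\delta_{c_0}$ is dominated by a $\mathcal G$-equivariant estimator.
\end{theorem}

\begin{pf}
Let $B=L/|w(3/8)|$. By Lemma \ref{lemK}(ii) and (iii), we can choose $u\in(0,\frac14)$ and $\alpha_3$ with
\begin{equation}\label{alpha}
\max\Big\{\frac{A(\frac12)}{A(u)},\ \frac{Bf(\frac12)}{f(u)}\Big\}<\alpha_3<\frac{A(\frac12)}{A(1-u)} .
\end{equation}
Put $(u_1,u_2,u_3,u_4)=(0,\frac12,1-u,1)$, $\alpha_2=-1$ and $\mathcal C=[0,\frac34]^{k-1}\times[0,\frac74]$. We claim that there are $\alpha_1,\alpha_4>0$ such that
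\begin{gather}
F(\eta):=\sum_{m=1}^4\alpha_mK(\eta-u_me_k)<0\qquad\text{for all }\eta\in\mathcal C,\label{neg}\\
\sum_{m\ne2}\alpha_mf(y-u_m)\ge Bf(y-\tfrac12)\qquad\text{for all }y\in\Re.\label{pos}
\end{gather}

By \eqref{alpha}, the term $m=3$ alone gives \eqref{pos} near $y=1$. On the rest of $(\frac12,\frac32)$, the function $f(y)+f(y-1)$ is bounded away from zero. So \eqref{pos} holds whenever $\alpha_1$ and $\alpha_4$ are large.

For \eqref{neg} we use the following fact twice. If $F_1$ and $F_2$ are continuous on a compact set, $F_2\le0$, and $F_1<0$ at the zeros of $F_2$, then $F_1+\alpha F_2<0$ for all large $\alpha$. Let $\mathcal C_1=\{\eta\in\mathcal C:\eta_k\ge1\}\cup\{0\}$. On $\mathcal C_1$ the function $K(\eta-e_k)$ is nonpositive, and it vanishes only at $0$ and $e_k$. At these two points the terms $m=2,3$ of $F$ add up to
\[
\alpha_3A(1-u)-A(\tfrac12)\qquad\text{and}\qquad A(\tfrac12)-\alpha_3A(u),
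\]
respectively. Both are negative by \eqref{alpha}. So, for a large $\alpha_4$, the terms $m=2,3,4$ have a negative sum on $\mathcal C_1$. On $\mathcal C$ the function $K$ is nonpositive, and its zeros lie in $\mathcal C_1$. A large $\alpha_1$ now gives \eqref{neg}.

For $0<\sigma<u$, consider the disjoint sets
\[
\mathcal B_m=\{x:\ 0<x_1-x_j<\sigma\text{ for }1<j<k,\quad 0<x_1-x_k-u_m<\sigma\},\qquad m=1,\dots,4,
\]
and the location equivariant estimator $\delta=\delta_{c_0}+\varepsilon\sum_m\alpha_mI_{\mathcal B_m}$, where $\varepsilon>0$. On each $\mathcal B_m$ the largest coordinate is $x_1$. Substituting $x_1=\theta_{(k)}+s$, we obtain
\[
\Delta(\bt,\delta)=-\varepsilon\sigma^{k-1}E\big[F_\varepsilon(\eta-\xi)\big].
\]
Here $\xi_1=0$, the variables $\xi_2,\dots,\xi_k$ are independent and uniform on $(0,\sigma)$, and
\[
F_\varepsilon(v)=\int\prod_{j<k}f(s+v_j)\sum_{m=1}^4\frac{V(s+\varepsilon\alpha_m)-V(s)}{\varepsilon}\,f(s+v_k-u_m)\,ds .
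\]

As $\varepsilon\downarrow0$, the difference quotients converge to $\alpha_mw$ in $L^1[-1,1]$. Since $f$ is bounded, $F_\varepsilon\to F$ uniformly on $\{v:0\le v_1\le1\}$. By \eqref{neg} and the continuity of $F$, we can therefore fix $\varepsilon$ and $\sigma$ so small that $\Delta(\bt,\delta)>0$ whenever $\eta\in\mathcal C$. We also require $\sigma+\varepsilon\max_m|\alpha_m|\le\frac18$.

Now let $\eta\notin\mathcal C$, and recall that $\min_j\eta_j=0$. The integrand of $F_\varepsilon(\eta-\xi)$ then vanishes unless $0<s<\frac14+\sigma$. For such $s$, both $s$ and $s+\varepsilon\alpha_m$ lie in $[-\frac18,\frac38]$, where the slopes of $V$ lie in $[-L,-L/B]$. With $y=s+\eta_k-\xi_k$, the sum in the integrand is thus at most
\[
-\frac LB\sum_{m\ne2}\alpha_mf(y-u_m)+Lf(y-\tfrac12),
\]
which is nonpositive by \eqref{pos}. So $\Delta(\bt,\delta)\ge0$ for all $\bt$, with strict inequality at $\bt=0$. By convexity of $W$, the average of $\delta$ over all permutations of the observations has the same properties, and it is $\mathcal G$-equivariant.
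\end{pf}

\section{A lower bound and admissibility of the usual estimator}\label{s3}

We return to uniform errors and show that the conditions on $k$ in \eqref{cases} cannot be relaxed. The method is that of \citet{Bl} and \citet{JS}, with squared weights as in \citet{BH}. What is particular to this problem is the prior. It is the measure $\Lambda$, carried by the lines on which all differences $\theta_i-\theta_j$ are integers, given by
\[
\int\phi\,d\Lambda=\int_0^1\sum_{n\in\mathbb Z^k}\phi(n+t\one)\,dt .
\]

For an estimator $\delta$, let $\widetilde\delta$ be the point of $[X_{(k)}-1,X_{(k)}]$ nearest to $\delta$, and put $h_\delta=\widetilde\delta-\delta_{c_0}$. Then $|h_\delta|\le1$. Also $h_\delta(x)=0$ only if $\delta(x)=\delta_{c_0}(x)$, because $0<c_0<1$. For a function $g$ on $\Re^k$, let
\[
\omega_g(x)=\sup_{z\in[0,1]^k}|g(x-z)-g(x)| .
\]
Put $v_0=V(0)=V(1)>0$ and $C_W=L+4L^2/v_0$.

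\begin{theorem}\label{lower}
Let $f=I_{(0,1)}$, and suppose that (C1) and (C2) hold. For every $k\ge2$, every estimator $\delta$, and every continuous $g:\Re^k\to[0,\infty)$ with compact support,
\[
\int g^2R(\cdot,\delta)\,d\Lambda\ \ge\ \int g^2R(\cdot,\delta_{c_0})\,d\Lambda+\frac{v_0}4\int g^2h_\delta^2\,dx-C_W\int\omega_g^2\,dx .
\]
\end{theorem}

\begin{pf}
Since $\theta_{(k)}\in[X_{(k)}-1,X_{(k)}]$, replacing $\delta$ by $\widetilde\delta$ does not increase the loss. So we may take $\delta=\delta_{c_0}+h$, with $h=h_\delta$.

Let $\Gamma(y)=\int_0^1[V(s+y)-V(s)]\,ds$, so that $\Gamma'(y)=V(1+y)-V(y)$. For $0\le y\le1$, convexity and $V(c_0)=0$ give $V(y)\le v_0$ and $V(1+y)\ge v_0(1+y)$. Hence $\Gamma'(y)\ge v_0y$. In the same way, $\Gamma'(y)\le v_0y$ for $-1\le y\le0$. Therefore
\begin{equation}\label{Gamma}
\Gamma(y)\ge v_0y^2/2,\qquad|y|\le1 .
\end{equation}

For almost every $(x,t)$, exactly one $\bt\in\mathbb Z^k+t\one$ gives $x$ a positive likelihood, and that likelihood is one. This point $\vartheta(x,t)$ has coordinates $t+\lfloor x_i-t\rfloor$. Its largest coordinate is $x_{(k)}-s(x,t)$, where $s(x,t)$ is the fractional part of $x_{(k)}-t$. By Fubini's theorem,
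\[
\int g^2[R(\cdot,\delta)-R(\cdot,\delta_{c_0})]\,d\Lambda=\int_{\Re^k}\int_0^1g(\vartheta(x,t))^2\big[V(s(x,t)+h(x))-V(s(x,t))\big]\,dt\,dx .
\]
For fixed $x$, the map $t\mapsto s(x,t)$ preserves Lebesgue measure on $[0,1)$. Also $x-\vartheta\in[0,1]^k$, so $|g(\vartheta)^2-g(x)^2|\le\omega_g(x)\{2g(x)+\omega_g(x)\}$. By \eqref{Gamma}, the inner integral is at least
\[
\frac{v_0}2g^2h^2-L|h|\,\omega_g(2g+\omega_g)\ \ge\ \frac{v_0}4g^2h^2-\Big(\frac{4L^2}{v_0}+L\Big)\omega_g^2 ,
\]
where all functions are evaluated at $x$. Integrating over $x$ completes the proof.
\end{pf}

\begin{remark}\rm
The proof shows that, under $\Lambda$, the posterior distribution of $X_{(k)}-\theta_{(k)}$ is uniform on $(0,1)$. Thus, for uniform errors, $\delta_{c_0}$ is generalized Bayes with respect to $\Lambda$ for every $k$ and every loss satisfying (C1) and (C2).
\end{remark}

\begin{corollary}\label{adm}
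Let $f=I_{(0,1)}$, and suppose that (C1) and (C2) hold. Assume either that $k=2$, or that $k=3$ and $\delta$ is location equivariant. If $R(\bt,\delta)\le R(\bt,\delta_{c_0})$ for all $\bt$, then $\delta=\delta_{c_0}$ almost everywhere.
\end{corollary}

\begin{pf}
With $C=4C_W/v_0$, Theorem \ref{lower} gives
\begin{equation}\label{cap}
\int g^2h_\delta^2\,dx\le C\int\omega_g^2\,dx .
\end{equation}
For $r\ge4$, define $\ell_r$ on $\Re^2$ to be $1$ for $\|v\|\le r$, to be $2-\ln\|v\|/\ln r$ for $r\le\|v\|\le r^2$, and to be $0$ beyond. Let $\Omega_r(v)=\sup_{\|z\|\le2}|\ell_r(v-z)-\ell_r(v)|$. This function vanishes unless $r-2\le\|v\|\le r^2+2$, and it is at most $4/(\|v\|\ln r)$. Hence $\int\Omega_r^2\,dv=O(1/\ln r)$.

If $k=2$, take $g=\ell_r$ in \eqref{cap} and let $r\to\infty$. This gives $h_\delta=0$ almost everywhere.

If $k=3$ and $\delta$ is location equivariant, then $h_\delta$ depends only on $v=(x_1-x_3,x_2-x_3)$. Take $g(x)=\ell_r(v)(1-|x_3|/T)^+$, for which
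\[
\omega_g(x)\le\{\Omega_r(v)+\ell_r(v)/T\}\,I(|x_3|\le T+1).
\]
Dividing \eqref{cap} by $T$ and letting $T\to\infty$, we get $\int\ell_r^2h_\delta^2\,dv\le3C\int\Omega_r^2\,dv$. Letting $r\to\infty$ again gives $h_\delta=0$ almost everywhere.
\end{pf}

In particular, the inadmissibility asserted in Corollary 2.2 of \citet{GPM} can fail once its proviso is removed, even if arbitrary competitors are allowed. The next corollary bounds the gain in the cases where an improvement exists.

\begin{corollary}\label{order}
Under the assumptions of Theorem \ref{main}, for every integer $r\ge1$,
\[
\frac{\varepsilon q\nu}{8N(2k+1)^2\,r^2}\ \le\ \inf_{\bt\in[-r,r]^k}\Delta(\bt,\delta_{\lambda,\varepsilon})\ \le\ \sup_\delta\inf_{\bt\in[-r,r]^k}\Delta(\bt,\delta)\ \le\ \frac{4^{k+1}C_W}{r^2},
\]
where the supremum is over all estimators.
\end{corollary}

\begin{pf}
On the cube, $\rho_{\bt}\le(2k+1)r$, so the first inequality follows from \eqref{gain}. For the last one, take $g(x)=(1-\max_i|x_i|/r)^+$ in Theorem \ref{lower}. Then
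\[
\int g^2\Delta(\cdot,\delta)\,d\Lambda\le C_W\int\omega_g^2\,dx\le C_W(2r+2)^kr^{-2}\le4^kC_Wr^{k-2}.
\]
Since $g$ vanishes outside the cube and $\int g^2d\Lambda\ge\frac14\Lambda([-\frac r2,\frac r2)^k)=r^k/4$, the result follows.
\end{pf}

Theorems \ref{main} and \ref{other}, together with Corollary \ref{adm}, give the classification.

\begin{theorem}\label{class}
Let $k\ge2$, and suppose that (C1) and (C2) hold. Assume either that $f=I_{(0,1)}$ or that (A) holds. Then:
\begin{itemize}
\item[(i)] $\delta_{c_0}$ is admissible if and only if $f$ is uniform and $k=2$;
\item[(ii)] $\delta_{c_0}$ is admissible among location equivariant estimators if and only if $f$ is uniform and $k\le3$. The same criterion holds among $\mathcal G$-equivariant estimators.
\end{itemize}
\end{theorem}

\section{Dominance results for special loss functions}\label{s4}

For uniform errors, the loss enters $\delta_{\lambda,\varepsilon}$ only through $c_0$, $\gamma$ and the range of $\varepsilon$. By \eqref{const}, $\gamma=q/\{192\,k(k^2-1)^2L\}$. Direct evaluation gives the following.

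\begin{corollary}
Let $f=I_{(0,1)}$. Theorems \ref{main} and \ref{class} apply to the following losses, with the stated constants.
\begin{itemize}
\item[(i)] Squared error loss, $W(t)=t^2$: here $c_0=\frac12$, $L=4$ and $q=\frac{11}{192}$.
\item[(ii)] Linex loss, $W(t)=e^{pt}-pt-1$ with $p\ne0$: here
\[
c_0=\frac1p\ln\frac{e^p-1}{p},\qquad L=|p|(e^{2|p|}-1),\qquad q=p\int_{c_0/2}^{c_0}\Big(s-\frac{e^{ps}-1}{e^p-1}\Big)ds .
\]
\item[(iii)] Absolute error loss, $W(t)=|t|$: here $c_0=\frac12$, $L=1$ and $q=\frac3{32}$.
\end{itemize}
\end{corollary}

\begin{remark}\rm
The constants were chosen to keep the proof short. For $k=3$ and the squared error loss, $\gamma$ is about $4\times10^{-7}$, and the gain guaranteed by \eqref{gain} is far too small to matter in practice. Corollary \ref{order} is sharp in its order in $r$, for fixed $k$ and $W$. We do not determine the best constant.
\end{remark}

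\section{Applications}\label{s5}

\begin{example}\rm
Let $X_i$ be uniform on $(\theta_i-\sigma,\theta_i+\sigma)$ with $\sigma$ known, and let $W$ be even. The usual estimator of $\theta_{(k)}$ is then $X_{(k)}$, and Theorem \ref{class} applies after a change of units. Thus $\max\{X_1,X_2\}$ is admissible. The estimator $\max\{X_1,X_2,X_3\}$ is inadmissible, but every estimator that dominates it depends on the choice of origin. For $k\ge4$, $X_{(k)}$ is improved by a correction that depends only on the spacings. Changing the signs of the observations gives the same statements for $X_{(1)}$ as an estimator of $\theta_{(1)}$.
\end{example}

\begin{example}\rm
Let $f(z)$ be proportional to $\exp\{-(z-\frac12)^2/(2\sigma^2)\}$ on $(0,1)$, and let $W$ be even. For these truncated normal errors, the Stein-type truncation leaves $X_{(2)}-\frac12$ unchanged. By Theorem \ref{other}, this estimator is nevertheless dominated by a $\mathcal G$-equivariant one for every $\sigma\in(0,\infty)$. As $\sigma\to\infty$, the densities converge uniformly to $I_{(0,1)}$, for which the same estimator is admissible.
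\end{example}

\section{Conclusions}\label{s6}

We have determined when the usual estimator of the largest location parameter can be improved, for uniform errors under any convex bowl-shaped loss, and for the bounded symmetric errors of assumption (A) under any even such loss. Two uniform populations form the only admissible case. Three uniform populations form the only case in which the estimator is inadmissible but no equivariant estimator dominates it. For uniform errors and fixed $k\ge3$, the best gain that can be guaranteed over $[-r,r]^k$ has exact order $r^{-2}$. The results concern one observation from each population and do not cover asymmetric or unbounded errors. We do not claim that the dominating estimators are themselves admissible.

\end{document}
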